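# Counting cutting planes within probability functions: matching bounds for Hölder and Lipschitz densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A jointly convex inequality system inside a probability constraint can be replaced by a cutting-plane model, and the resulting problems are known to converge. We study how many cuts, chosen in the best possible way, are needed to certify a bound on the optimal value up to an error $\varepsilon$ in the probability level. The dimension $m\ge2$ of the random vector and the level $p\in(2/3,1)$ are fixed, the admissible realizations lie in a fixed ball, and the number of decision variables is arbitrary. If the density is positive and Hölder continuous of order $s\in(0,1)$, then $\exp(O(\varepsilon^{-\beta}))$ cuts suffice, where $\beta=\frac{(m-1)(1-s)}{2(1+s)}$. We construct densities of this kind, arbitrarily close to a Gaussian one, for which $\exp(\Omega(\varepsilon^{-\beta}))$ cuts are necessary. For positive Lipschitz densities the count is polynomial in $1/\varepsilon$. With suitable fixed upper and lower bounds on the density, its worst-case degree grows like $\Lambda^{(m-1)/2}$ in the Lipschitz constant $\Lambda$. No generalized concavity of the distribution is assumed.

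**Keywords:** Stochastic programming, Probability functions, Cutting planes, Lower bounds, Prékopa's inequality

**MSC Classification:** 90C15, 90C60, 52A27

## 1 Introduction

A chance-constrained problem asks for the cheapest decision that satisfies a random inequality with prescribed reliability:

$$\min\ \psi(x)\quad\text{s.t.}\quad \varphi(x):=\mathbb P\big(g(x,\xi)\le0\big)\ge p. \tag{P}$$

Here $x\in\mathbb R^n$, and $\xi$ is a random vector in $\mathbb R^m$ with density $f$. When $g$ is expensive to evaluate, van Ackooij, Morales-Poblete, Pérez-Aros and Villacís [1] propose replacing it by minorants $g_k\nearrow g$. For jointly convex $g$, they use maxima of cutting planes. Their convergence theorem for optimal values asks only continuity of $f$ and gives no rate. Their experiments use up to 50000 sampled cuts, and they close by suggesting that a careful selection could do with fewer.

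Several quantitative results are related to this question. Dudley's theorem [2] approximates a convex body in $\mathbb R^d$ with $O(\varepsilon^{-(d-1)/2})$ facets. In the space of pairs $(x,z)$, this exponent grows with $n$. Polyhedral approximation of a single set in Gaussian measure is studied in [3, 4], without a decision variable. Convexity of (P) is available for log-concave densities [5] and, in special settings, for large $p$ [6, 7]. In deterministic global optimization, the cost can be controlled by the number of directions with unfavourable curvature [8, 9]. We are not aware of earlier bounds, uniform in $n$, on the number of cuts that (P) requires under a general density.

We show that the regularity of the density governs this number. Fix $m\ge2$ and $p\in(2/3,1)$, and consider jointly convex systems whose admissible realizations lie in a fixed ball. Let $\kappa_f(\varepsilon)$ be the number of cuts needed to certify a bound on the value of (P), with an error $\varepsilon$ in the level, in the worst case over all $n$ and all such systems. For a positive density that is $s$-Hölder with constant $\Lambda\geq 1$, we prove

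$$\log\kappa_f(\varepsilon)=\begin{cases}O(\varepsilon^{-\beta}),\quad \beta:=\dfrac{(m-1)(1-s)}{2(1+s)},& 0<s<1,\\[2mm] O\big(\Lambda^{(m-1)/2}\log(2/\varepsilon)\big),& s=1.\end{cases}$$

Both orders are attained by small rotation-invariant perturbations of a Gaussian density. Thus the convergence in [1] can be given a polynomial rate, uniformly in $n$, for positive Lipschitz densities such as finite mixtures of nondegenerate Gaussians. No smaller Hölder exponent guarantees such a rate, however the cuts are selected.

The exponent has a simple explanation. Perturb a ball by ripples of height $\sigma$ and width $\tau$. Minkowski averaging of such sets gains a volume of order $\sigma^2/\tau^2$, while an $s$-Hölder density can take back a probability of order $\sigma^{1+s}$. Setting both equal to $\varepsilon$ leaves $\tau^{-(m-1)}=\varepsilon^{-\beta}$ directions in which the probability is convex. The main work is to show that no family of convex sets, smooth or not, behaves worse.

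Section 2 fixes notation and defines $\kappa_f$. Section 3 constructs the hard systems, and Section 4 proves the matching upper bounds. Section 5 draws consequences for optimal values, oracle methods and feasible sets.

## 2 Notation, background, cutting-plane models

### 2.1 Notions and notation from convex geometry

Throughout, $m\ge2$ and $p\in(2/3,1)$ are fixed. The letters $c,C$ denote positive constants that depend only on $m$, $p$ and the density bound $b$ introduced below. They may change from line to line unless they are numbered.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^m$ and $\mathbb S$ for its boundary. The surface measure on $\mathbb S$ is $dv$, the area of $S\subseteq\mathbb S$ is $|S|$, and $\|\cdot\|$ is the norm of $L^2(\mathbb S)$. For functions on $\mathbb S$, the symbols $\nabla$ and $\nabla^2$ denote the spherical gradient and Hessian.

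A *body* is a compact convex subset of $\mathbb R^m$ with nonempty interior. Its support function is $h_L(u)=\max_{z\in L}\langle u,z\rangle$. A *random body* $L$ takes finitely many values $L_i$ with probabilities $\omega_i$. Its *mean* is the Minkowski combination $\bar L=\sum_i\omega_iL_i$, so that $h_{\bar L}=\mathbb E h_L$.

We rely on four classical results.

**Proposition 1.** *Let $0<\eta\le1$.*

*a) (Prékopa [5]) If a finite measure $\nu$ has a log-concave density, then $\nu(\bar L)\ge\exp\mathbb E\log\nu(L)$ for every random body $L$.*

*b) (Dudley [2]) For every body $L\subseteq5\mathbb B$ there is a polytope $Q$ with at most $C\eta^{-(m-1)/2}$ facets such that $L\subseteq Q\subseteq L+\eta\mathbb B$.*

*c) (Bronshtein [10]) The bodies contained in $5\mathbb B$ can be split into at most $\exp(C\eta^{-(m-1)/2})$ families of Hausdorff diameter at most $\eta$.*

*d) ([11, Section 2.5]) If $h\in C^\infty(\mathbb S)$ and $H=\nabla^2h+hI$ is positive definite, then $h$ is the support function of a body. Its boundary is parametrized by $z(v)=h(v)v+\nabla h(v)$, with outer normal $v$ and area element $\det H\,dv$.*

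### 2.2 Probability functions and the number of cuts

Let $\mu$ be the law of $\xi$. For $s\in[0,1]$ and $\Lambda,b\ge1$, let $\mathcal F(s,\Lambda,b)$ be the set of continuous probability densities on $\mathbb R^m$ such that

$$1/b\le f(z)\le b,\qquad |f(z)-f(z')|\le\Lambda|z-z'|^s\qquad\text{for all }z,z'\in2\mathbb B. \tag{1}$$

Every positive continuous density belongs to some $\mathcal F(0,b,b)$.

**Definition 1.** *An* instance *consists of a convex function $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and a compact convex set $X\subseteq\mathbb R^n$, for some $n$, such that the slices*

$$K_x:=\{z: g(x,z)\le0\},\qquad x\in X,$$

*lie in $\mathbb B$ and are not all empty. Its probability function is $\varphi(x)=\mu(K_x)$.*

The radius one is a normalization. A *cut* is an affine function $\ell\le g$. A *model* $\check g$ is a maximum of finitely many cuts, and its probability function is $\check\varphi(x)=\mathbb P(\check g(x,\xi)\le0)\ge\varphi(x)$. The subgradient linearizations used in [1] are cuts, and Remark 1 shows that they suffice for our upper bounds.

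**Definition 2.** *The number $\kappa_f(\varepsilon)\in\mathbb N\cup\{\infty\}$ is the least $k$ such that every instance with $\varphi\le p$ on $X$ has a model with at most $k$ cuts and $\check\varphi\le p+\varepsilon$ on $X$.*

To see the link with (P), let $t$ be smaller than its optimal value, and suppose that $g$ and $X=\{\psi\le t\}$ form an instance. Then $\varphi<p$ on $X$. A model as in Definition 2 gives an approximate problem whose value, at any level above $p+\varepsilon$, is at least $t$.

## 3 Inequality systems that resist approximation

### 3.1 Building the system

We construct many violated configurations, no two of which can be removed by the same cut. This is the principle of the hiding sets of Kaibel and Weltge [12]. Perturbing a ball by disjoint bumps is the classical way to bound the entropy of convex sets from below [2, 10]. Here the width of the bumps is tuned to the slope of the density.

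**Proposition 2.** *There are constants $c,C,\lambda_0$, depending only on $m,p,b$, with the following property. Let $f(z)=F(|z|)$ be a continuous density with $1/b\le f\le b$ on $2\mathbb B$ and $\mu(\frac14\mathbb B)\ge\frac{1+p}2$. Let $R\in[\frac12,\frac34]$, $\lambda\ge\lambda_0$ and $0<\varepsilon\le\sigma\le1/\lambda$. Suppose that $F$ is $C^1$ on $[R-\sigma,R+\sigma]$, with $\lambda\le F'\le10\lambda$ there.*

*Then there are an instance $(g,X)$ with $c\lambda^{(m-1)/2}\le n\le C\lambda^{(m-1)/2}$, a finite set $V\subseteq X$ and bodies $D_x$, $x\in V$, such that:*

*a) $\varphi\le p$ and $g(\cdot,0)\le-c$ on $X$;*

*b) $\mu(D_x)\ge p+2\varepsilon$ for all $x\in V$;*

*c) each cut takes a positive value on $\{x\}\times D_x$ for at most one $x\in V$;*

*d) $\#V\ge\frac\varepsilon2\,(c\lambda\sigma^2/\varepsilon)^{n/2}$.*

*In particular, $\kappa_f(\varepsilon)\ge\#V$.*

*Proof.* Put $\tau=A\lambda^{-1/2}$. We first fix $A$ large, as required in Claims 1 and 2, and then take $\lambda_0$ large. In particular, we may assume that $\tau$ is small and that $\sigma\le\min\{\frac18,\frac{1-p}4\}$.

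The open hemisphere $\{v_1>0\}$ contains $n$ disjoint closed geodesic balls of radius $\tau$, where $n$ is of order $\tau^{-(m-1)}$. Choose smooth functions $a_j:\mathbb S\to[0,1]$ supported in these balls and equal to one on the concentric balls of half the radius, with $|\nabla a_j|\le C/\tau$ and $|\nabla^2a_j|\le C/\tau^2$. For $y\in\mathbb R^n$ put $a_y=\sum_jy_ja_j$. Since the supports are disjoint,

$$\|a_y\|^2\ge c|y|^2/n,\qquad\|\nabla a_y\|\le C\tau^{-1}\|a_y\|,\qquad\|\nabla^2a_y\|\le C\tau^{-2}\|a_y\|, \tag{2}$$

with constants independent of $A$. Let $U=(-\sigma,\sigma)^n$ and $X=[-\sigma/2,\sigma/2]^n$.

**Claim 1:** *For $x\in U$, the function $h=R+a_x$ is the support function of a body $L_x$. Its boundary lies in $\{R-\sigma<|z|<R+\sigma\}$, and $L_x$ coincides with $R\mathbb B$ in the half-space $\{z_1\le0\}$.*

We have $\frac38\le h\le\frac78$ and $|\nabla^2h|\le C\sigma/\tau^2\le C/A^2$. For large $A$, the eigenvalues of $H=\nabla^2h+hI$ therefore lie in $[\frac14,1]$, and Proposition 1 d) applies. The location of the boundary follows from $|h-R|<\sigma$. The last assertion holds because $z(v)=Rv$ whenever $v_1\le0$.

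**Claim 2:** *The function $\Phi(x)=\mu(L_x)$ is $C^2$ on $U$, and $\Phi''(x)[y,y]\ge c_0\lambda|y|^2/n$.*

Write $a=a_y$. When $x$ moves in direction $y$, the boundary point $z=z(v)$ moves with velocity $av+\nabla a$, whose normal component is $a$. Hence

$$\Phi'(x)y=\int_{\mathbb S}a\,F(|z|)\det H\,dv.$$

Differentiating once more gives

$$\Phi''(x)[y,y]=\int_{\mathbb S}a\left(F'(|z|)\,\frac{ha+\langle\nabla h,\nabla a\rangle}{|z|}+F(|z|)\operatorname{tr}\big(H^{-1}(\nabla^2a+aI)\big)\right)\det H\,dv.$$

We have $|\nabla h|\le C\sigma/\tau$. By the Cauchy–Schwarz inequality, (2) and $\lambda\sigma\le1$, the integral is at least

$$\big(c\lambda-C\lambda\sigma\tau^{-2}-C\tau^{-2}\big)\|a\|^2\ge(c-C/A^2)\,\lambda\|a\|^2 .$$

These constants do not depend on $A$. Taking $A$ large and using (2) proves the claim.

**Claim 3:** *There are a set $V\subseteq X$ satisfying d) and a number $t_0\in[p,1]$ such that $\min_V\Phi=t_0+2\varepsilon$ and $\Phi(\frac{x+x'}2)\le t_0$ for distinct $x,x'\in V$.*

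Let $d^2=24\varepsilon/(c_0\lambda)$. By Claim 2, points $x,x'\in X$ at distance at least $d\sqrt n$ satisfy

$$\Phi\big(\tfrac{x+x'}2\big)\le\tfrac12\big(\Phi(x)+\Phi(x')\big)-3\varepsilon .$$

A ball of radius $d\sqrt n$ in $\mathbb R^n$ has volume at most $(5d)^n$. A maximal $d\sqrt n$-separated subset of $X$ thus has at least $(\sigma/(5d))^n$ points. At least a fraction $\varepsilon/2$ of them have their values of $\Phi$ in one interval of length $\varepsilon$. Let $V$ consist of these points and put $t_0=\min_V\Phi-2\varepsilon$. The midpoint inequality follows. Moreover $t_0\ge\frac{1+p}2-2\varepsilon\ge p$, because $L_x\supseteq\frac14\mathbb B$.

We next adjust the probability level. Since $p>2/3$, we have

$$0\le t_0-p\le1-p<p/2\le\mu(R\mathbb B)/2 .$$

So there is $\vartheta\in(0,R]$ with $\mu(R\mathbb B\cap\{z_1<-\vartheta\})=t_0-p$. The slab $R\mathbb B\cap\{-\vartheta\le z_1\le0\}$ has measure at least $p/2-(1-p)$, so $\vartheta\ge c$. For $x\in X$ put $D_x=L_x\cap\{z_1\ge-\vartheta\}$. Claim 1 gives

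$$\mu(D_x)=p+\Phi(x)-t_0, \tag{3}$$

which proves b).

Let $\tilde\Phi$ be the supremum of the tangent planes of $\Phi$ at points of $X$. It is finite and convex on $\mathbb R^n$, and it equals $\Phi$ on $X$. With $\Gamma=2b\,4^{m-1}/|\mathbb S|$, define $\pi=\Gamma\max\{\tilde\Phi-t_0,0\}$ and

$$g(x,z)=\max\Big\{-z_1-\vartheta,\ \ \pi(x)+\max_{v\in\mathbb S}\big(\langle v,z\rangle-R-a_x(v)\big)\Big\}. \tag{4}$$

**Claim 4:** *The pair $(g,X)$ is an instance satisfying a) and c).*

The function $g$ is convex, and for $x\in X$ its slice is

$$K_x=\{z\in D_x: z+\pi(x)\mathbb B\subseteq L_x\}\subseteq\mathbb B .$$

By Claim 1, $\Phi$ varies by at most $C\sigma$ on $X$. Hence $\pi\le\Gamma(C\sigma+2\varepsilon)\le\frac18$ on $X$ once $\lambda_0$ is large. It follows that $g(x,0)\le\max\{-\vartheta,-\frac14\}$.

On each ray from the origin with direction $v_1\ge0$, the last segment of length $\pi(x)$ inside $L_x$ belongs to $D_x\setminus K_x$, apart from its inner endpoint. These segments stay at distance at least $\frac14$ from the origin, so their union has measure at least $\pi(x)/\Gamma$. Together with (3), this gives $\varphi(x)\le p$ and proves a).

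Finally, let $x\ne x'$ belong to $V$. The function $\pi$ vanishes at their midpoint, so

$$K_{(x+x')/2}=D_{(x+x')/2}\supseteq\tfrac12(D_x+D_{x'}).$$

A cut that is positive at a point of $\{x\}\times D_x$ and at a point of $\{x'\}\times D_{x'}$ is positive at the midpoint of these two points. But $g\le0$ there, which proves c).

By c), a model with fewer than $\#V$ cuts is nonpositive on $\{x\}\times D_x$ for some $x\in V$. Then $\check\varphi(x)\ge p+2\varepsilon$, so $\kappa_f(\varepsilon)\ge\#V$. □

### 3.2 Perturbing a Gaussian density

In each part of the next theorem, a single density serves for all small $\varepsilon$.

**Theorem 3.** *There are a Gaussian density $\gamma$ and a number $b$, depending only on $m$ and $p$, such that the following holds for every $\eta>0$.*

*a) For each $s\in(0,1)$ there is a rotation-invariant density $f$, belonging to $\mathcal F(s,\Lambda,b)$ for some $\Lambda$, such that $|f/\gamma-1|\le\eta$ and*

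$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{\beta}\log\kappa_f(\varepsilon)>0,\qquad\beta=\frac{(m-1)(1-s)}{2(1+s)} .$$

*b) For each sufficiently large $\Lambda$ there is a rotation-invariant $C^\infty$ density $f\in\mathcal F(1,\Lambda,b)$ such that $|f/\gamma-1|\le\eta$ and*

$$\liminf_{\varepsilon\downarrow0}\ \frac{\log\kappa_f(\varepsilon)}{\log(1/\varepsilon)}\ge c\,\Lambda^{(m-1)/2}.$$

*Proof.* We may assume $\eta\le\frac{1-p}4$. Let $\gamma(z)=\gamma_0(|z|)$ be a centred isotropic Gaussian density giving mass at least $\frac{3+p}4$ to $\frac14\mathbb B$. For a continuous function $\chi$ with values in $[0,1]$, set

$$F(t)=Z^{-1}\big(1+\eta\chi(t)\big)\gamma_0(t),\qquad f(z)=F(|z|),$$

where $Z\in[1,1+\eta]$ normalizes $f$. Then $|f/\gamma-1|\le\eta$ and $\mu(\frac14\mathbb B)\ge\frac{1+p}2$. Moreover, $1/b\le f\le b$ on $2\mathbb B$ for some $b=b(m,p)$.

For a), take $\chi(t)=\min\{(t-\frac12)_+,1\}^s$. The density is $s$-Hölder, and there is $\alpha>0$ such that

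$$F'(\tfrac12+u)=(1+o(1))\,\alpha u^{s-1}\qquad\text{as }u\downarrow0 .$$

Put

$$\sigma=A'\varepsilon^{1/(1+s)},\qquad R=\tfrac12+2\sigma,\qquad\lambda=\tfrac\alpha2(3\sigma)^{s-1}.$$

The quantity $c\lambda\sigma^2/\varepsilon$ does not depend on $\varepsilon$, and we fix $A'$ so that it is at least $e^2$. As $\varepsilon\downarrow0$, we have $\lambda\to\infty$, $\lambda\sigma\to0$ and $\varepsilon/\sigma\to0$. On $[R-\sigma,R+\sigma]$, the ratio $F'/\lambda$ lies between $2-o(1)$ and $6+o(1)$. Proposition 2 therefore applies for small $\varepsilon$ and yields

$$\log\kappa_f(\varepsilon)\ge c\lambda^{(m-1)/2}-\log(2/\varepsilon).$$

Since $\lambda^{(m-1)/2}$ is a fixed positive multiple of $\varepsilon^{-\beta}$, part a) follows.

For b), choose a smooth $\chi_0:\mathbb R\to[0,1]$ with $0\le\chi_0'\le1=\chi_0'(0)$ and $\chi_0'=0$ outside $[-1,1]$. Take $\chi(t)=\chi_0(T(t-\frac12))$ with $T=\Lambda/(2\eta\gamma_0(0))$. For large $\Lambda$, the density is smooth, $|F'|\le\Lambda/2+C\le\Lambda$, and $F'(\frac12)\ge c\Lambda$.

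Put $R=\frac12$ and $\lambda=F'(\frac12)/2$. Fix $\sigma\le1/\lambda$ so small that $\lambda\le F'\le10\lambda$ on $[R-\sigma,R+\sigma]$. Letting $\varepsilon\downarrow0$ in Proposition 2 shows that the lower limit in b) is at least $c\lambda^{(m-1)/2}-1$. This proves b) for large $\Lambda$. □

The hard instances in a) have a number of decision variables of order $\varepsilon^{-\beta}$. In b), this number is of order $\Lambda^{(m-1)/2}$ for all small $\varepsilon$.

## 4 On the number of cuts that suffice

In this section $f\in\mathcal F(s,\Lambda,b)$ with $s\in[0,1]$.

A body $L\subseteq2\mathbb B$ with $\mu(L)\ge p$ has volume at least $p/b$. Its volume is also at most its inradius times its surface area. Hence it contains a ball of radius $2r$, for some $r=r(m,p,b)\in(0,1]$. Fix a finite $r$-net $\mathcal Z$ of $2\mathbb B$. Every such body then belongs to one of the families

$$\mathcal L(z_0)=\{L:\ z_0+r\mathbb B\subseteq L\subseteq2\mathbb B\},\qquad z_0\in\mathcal Z .$$

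Within $\mathcal L(z_0)$ we use the radial function $\rho_L(v)=\max\{t: z_0+tv\in L\}\in[r,4]$. For a random body in this family, write

$$\bar\rho=\mathbb E\rho_L,\qquad\operatorname{Var}\rho=\mathbb E\|\rho_L-\bar\rho\|^2 .$$

The definition of the mean gives $\rho_{\bar L}\ge\bar\rho$.

### 4.1 Concavity up to finitely many quantities

We first bound the gain $\rho_{\bar L}-\bar\rho$ from below. Deriving variance inequalities from inequalities of Brunn–Minkowski type is an established technique [13–15]. The version below is localized to the cones over the facets of a polytope, and it needs no smoothness or curvature.

Take $z_0$ as the origin. Let $q\ge m$, and let $Q$ be a polytope with $N$ facets and $r\mathbb B\subseteq Q\subseteq5\mathbb B$. Define the *shell*

$$\mathcal S(Q,q)=\{L\in\mathcal L(z_0):\ (1-1/q)Q\subseteq L\subseteq Q\}.$$

It is closed under means. Let $T_1,\dots,T_N$ be the cones over the facets, let $S_j=T_j\cap\mathbb S$, and let $|\cdot|_Q$ be the gauge of $Q$. Set

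$$w_j(L)=\int_{L\cap T_j}|z|_Q^{\,q-m}\,dz,\qquad W(L)=\big(|S_j|^{-1/2}w_j(L)\big)_{j\le N}\in\mathbb R^N ,$$

and write $\operatorname{Var}W=\mathbb E|W(L)-\mathbb EW(L)|^2$.

**Lemma 4.** *For $L,L'\in\mathcal S(Q,q)$,*

$$|W(L)-W(L')|\le C\|\rho_L-\rho_{L'}\|\le C/q . \tag{5}$$

*For every random body in $\mathcal S(Q,q)$,*

$$\int_{\mathbb S}(\rho_{\bar L}-\bar\rho)\,dv\ \ge\ cq\operatorname{Var}\rho-Cq\operatorname{Var}W . \tag{6}$$

*Proof.* In polar coordinates, $w_j(L)=\int_{S_j}G_v(\rho_L(v))\,dv$, where $G_v(t)=\rho_Q(v)^{m-q}t^q/q$. On the interval $[(1-1/q)\rho_Q(v),\rho_Q(v)]$ we have $(t/\rho_Q(v))^q\in[\frac14,1]$. On this interval, therefore,

$$c/q\le G_v\le C/q,\qquad0\le G_v'\le C,\qquad G_v''\ge cq . \tag{7}$$

The interval has length at most $5/q$. The bound on $G_v'$ and the Cauchy–Schwarz inequality on each $S_j$ now give (5).

The gauge is linear on $T_j$. Hence $|z|_Q^{q-m}$, restricted to $T_j\cap Q$, is a log-concave density. By (7), the random variable $Y=w_j(L)$ takes values in $[y_0,Cy_0]$, where $y_0=c|S_j|/q$. Proposition 1 a) and Taylor's formula for the logarithm yield

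$$w_j(\bar L)\ge e^{\mathbb E\log Y}\ge\mathbb EY\Big(1-\frac{\operatorname{Var}Y}{2y_0^2}\Big)\ge\mathbb EY-Cq\,\frac{\operatorname{Var}Y}{|S_j|}.$$

Summing over $j$ and then using $G_v''\ge cq$, we obtain

$$\begin{aligned}\int_{\mathbb S} G_v(\rho_{\bar L})\,dv&\ge\mathbb E\int_{\mathbb S} G_v(\rho_L)\,dv-Cq\operatorname{Var}W\\&\ge\int_{\mathbb S} G_v(\bar\rho)\,dv+cq\operatorname{Var}\rho-Cq\operatorname{Var}W .\end{aligned}$$

Since $\rho_{\bar L}\ge\bar\rho$, we also have $G_v(\rho_{\bar L})-G_v(\bar\rho)\le C(\rho_{\bar L}-\bar\rho)$. This proves (6). □

For $q$ large enough, this gain outweighs the irregularity of the density.

**Proposition 5.** *There are constants $C_0\ge m$, $c_1$ and $C_1$ such that, for $\delta\in(0,1]$ and*

$$q=q(\delta):=C_0\,\Lambda^{2/(1+s)}\,\delta^{-(1-s)/(1+s)},$$

*every random body in a shell $\mathcal S(Q,q)$ satisfies*

$$\mu(\bar L)\ge\mathbb E\mu(L)+c_1q\operatorname{Var}\rho-C_1q\operatorname{Var}W-\delta/4 .$$

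*Proof.* The spherical-radial decomposition reads

$$\mu(L)=\int_{\mathbb S}\Theta_v(\rho_L(v))\,dv,\qquad\Theta_v(t)=\int_0^tu^{m-1}f(z_0+uv)\,du .$$

Consider the interval of those $t\ge r$ for which $z_0+tv$ lies in the ball where (1) holds. On it, $\Theta_v'\ge c$, and $\Theta_v'$ is $s$-Hölder with constant $C\Lambda$. Consequently,

$$\Theta_v(\rho_{\bar L})\ge\Theta_v(\bar\rho)+c(\rho_{\bar L}-\bar\rho),\qquad\mathbb E\Theta_v(\rho_L)\le\Theta_v(\bar\rho)+C\Lambda\,\mathbb E|\rho_L-\bar\rho|^{1+s}.$$

Integrating and applying (6) gives, for every $q\ge m$,

$$\mu(\bar L)-\mathbb E\mu(L)\ge cq\operatorname{Var}\rho-Cq\operatorname{Var}W-C\Lambda\,\mathbb E\int_{\mathbb S}|\rho_L-\bar\rho|^{1+s}dv . \tag{8}$$

For $t\ge0$ and $\delta'>0$, distinguishing whether $\Lambda t^{1+s}\le\delta'$ shows that

$$\Lambda t^{1+s}\le\delta'+\Lambda^{2/(1+s)}(\delta')^{-(1-s)/(1+s)}\,t^2 .$$

Take $\delta'$ to be a small constant multiple of $\delta$. The last quantity subtracted in (8) is then at most $\delta/4+(C/C_0)\,q\operatorname{Var}\rho$. Choosing $C_0$ large completes the proof. □

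**Definition 3.** *Let $q=q(\delta)$. A* $\delta$-cell *with centre $z_0$ is a subfamily of a shell $\mathcal S(Q,q)\subseteq\mathcal L(z_0)$ whose image under $W$ has diameter at most $\sqrt{\delta/(4C_1q)}$.*

Subfamilies of $\delta$-cells are $\delta$-cells. By Proposition 5, every random body in a $\delta$-cell satisfies

$$\mu(\bar L)\ge\mathbb E\mu(L)+c_1q(\delta)\operatorname{Var}\rho-\delta/2 . \tag{9}$$

**Lemma 6.** *Let $q=q(\delta)$ and $d\in(0,\infty]$. Suppose that $\mathcal A\subseteq\mathcal L(z_0)$ satisfies $\|\rho_L-\rho_{L'}\|\le d$ for all $L,L'\in\mathcal A$. Then $\mathcal A$ can be split into at most*

$$\exp\Big(Cq^{(m-1)/2}\log\big(2+\min\{d,1/q\}\sqrt{q/\delta}\,\big)\Big)$$

*$\delta$-cells with centre $z_0$.*

*Proof.* Take $z_0$ as the origin and put $\eta=r/(3q)$. Proposition 1 c) splits $\mathcal A$ into at most $\exp(Cq^{(m-1)/2})$ parts of Hausdorff diameter at most $\eta$. Choose a member $L_0$ of one part. Proposition 1 b) gives a polytope $Q$ with $N\le Cq^{(m-1)/2}$ facets and $L_0+\eta\mathbb B\subseteq Q\subseteq L_0+2\eta\mathbb B$. Each $L$ in this part satisfies

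$$L\subseteq Q\subseteq L+3\eta\mathbb B\subseteq(1+1/q)L ,$$

and so lies in $\mathcal S(Q,q)$.

By (5), the image of the part under $W$ has diameter $D\le C\min\{d,1/q\}$. A subset of $\mathbb R^N$ of diameter $D$ can be split into at most $(1+4D/D')^N$ sets of diameter at most $D'$. Apply this with $D'=\sqrt{\delta/(4C_1q)}$. □

### 4.2 Excluding a family of bodies with few cuts

The next lemma removes the dependence on $n$. It uses aggregation of cuts, a device familiar from bundle methods [16].

**Lemma 7.** *Let $(g,X)$ be an instance with $\varphi\le p$ on $X$, and let $\delta\in(0,1]$. Suppose that every random body in $\mathcal A\subseteq\mathcal L(z_0)$ satisfies $\mu(\bar L)\ge p+\delta/2$. Then there is a set of at most $C\delta^{-(m-1)}$ cuts such that, for all $x\in X$ and $L\in\mathcal A$, one of them takes a positive value on $\{x\}\times L$.*

*Proof.* We may assume $\mathcal A\neq\emptyset$. Write $L^t=z_0+(1-t)(L-z_0)$. Choose $t=c\delta\in(0,1)$ so that $\mu(L\setminus L^t)\le\delta/4$ for all $L\in\mathcal L(z_0)$. Let $\mathcal C$ be the Hausdorff closure of the family of bodies $(\bar L)^t$, where $L$ is a random body in $\mathcal A$. It is closed under means, and it is compact by Blaschke's selection theorem. By continuity, $\mu\ge p+\delta/4$ on $\mathcal C$.

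For a cut $\ell(x,z)=\alpha(x)+\langle u,z\rangle$, put

$$\hat\ell(x,L)=\max_{z\in L}\ell(x,z)=\alpha(x)+h_L(u).$$

This function is continuous and affine in $(x,L)$. No member of $\mathcal C$ is contained in a slice $K_x$ with $x\in X$. Thus, at each point of $X\times\mathcal C$, some cut has $\hat\ell>0$.

By compactness, there are finitely many cuts $\ell_i=\alpha_i+\langle u_i,\cdot\rangle$ with $\max_i\hat\ell_i>0$ on $X\times\mathcal C$. The image of $X\times\mathcal C$ under $(\hat\ell_i)_i$ is compact, convex and disjoint from the nonpositive orthant. Strict separation gives weights $\omega_i\ge0$ with $\sum_i\omega_i\hat\ell_i>0$ on $X\times\mathcal C$. Discard the indices of weight zero. Since $h_L(u)\ge h_{L^t}(u)+tr|u|$, we obtain

$$\sum_i\omega_i\hat\ell_i(x,L)>tr\sum_i\omega_i|u_i|\qquad\text{for all }x\in X,\ L\in\mathcal A . \tag{10}$$

Let $\eta=tr/4$, and take an $\eta$-net of $\mathbb S$ with at most $C\delta^{-(m-1)}$ points. Assign each index $i$ to a net point $e$ with $\big|u_i-|u_i|e\big|\le\eta|u_i|$. For each nonempty group $J_e$ of indices, the function

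$$\ell_e=\sum_{i\in J_e}\omega_i\ell_i\Big/\sum_{i\in J_e}\omega_i$$

is a cut.

Fix $x\in X$ and $L\in\mathcal A$, and let $z_e$ maximize $\langle e,\cdot\rangle$ over $L$. Since $L\subseteq2\mathbb B$, we have $\langle u_i,z_e\rangle\ge h_L(u_i)-4\eta|u_i|$ for $i\in J_e$. Now (10) gives

$$\sum_e\sum_{i\in J_e}\omega_i\ell_i(x,z_e)>0 .$$

Hence $\ell_e(x,z_e)>0$ for some $e$. □

### 4.3 Refining the model scale by scale

Applying Lemmas 6 and 7 once, with $\delta=\varepsilon$, would lose a factor $\log(1/\varepsilon)$ in the exponent when $0<s<1$. We avoid this loss by halving the error repeatedly. The variance term in (9) forces the bodies that survive a step to lie close together within each cell.

**Theorem 8.** *Let $f\in\mathcal F(s,\Lambda,b)$ and $\varepsilon\in(0,1)$. With $\beta=\frac{(m-1)(1-s)}{2(1+s)}$,*

$$\log\kappa_f(\varepsilon)\le\begin{cases}\dfrac C{1-s}\,\Lambda^{(m-1)/(1+s)}\,\varepsilon^{-\beta},&0\le s<1,\\[2mm] C\,\Lambda^{(m-1)/2}\log(2/\varepsilon),&s=1.\end{cases}$$

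*Proof.* Fix an instance with $\varphi\le p$ on $X$. Put $\delta_i=2^{-i}$, $q_i=q(\delta_i)$ and $N_i=q_i^{(m-1)/2}$. We construct models $g_0\le g_1\le\cdots$ by adding cuts.

Let $\mathcal K_i$ be the family of bodies $L$ such that $g_i\le0$ on $\{x\}\times L$ for some $x\in X$. It is closed under means, because $g_i$ and $X$ are convex. Let $\mathcal A_i=\{L\in\mathcal K_i:\mu(L)\ge p\}$. For a sufficiently large constant $C_2$, we maintain two properties:

(i) $\mu\le p+\delta_i$ on $\mathcal K_i$;

(ii) $\mathcal A_i$ is a union of at most $\Pi_i:=\exp\big(C_2(N_0+\dots+N_i)\big)$ $\delta_i$-cells.

**Claim 1:** *There is a model $g_0$ with at most $C$ cuts whose slices over $X$ lie in $2\mathbb B$ and which satisfies (i) and (ii).*

Choose a finite set of unit vectors $e$, depending only on $m$, such that the inequalities $\langle e,z\rangle<\frac32$ together imply $z\in2\mathbb B$. The zero sublevel set of $g$ on $X\times\mathbb R^m$ is nonempty and compact. All sublevel sets there are therefore compact [17, Corollary 8.7.1].

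Thus $g$ attains its minimum on $X\times\{z:\langle e,z\rangle\ge\frac32\}$, and this minimum is positive. By the optimality condition, some linearization at a minimizer is positive on that whole set. Taking one such cut for each $e$ defines $g_0$.

Property (i) is trivial because $\delta_0=1$. Property (ii) follows from Lemma 6 with $d=\infty$, applied for each centre in $\mathcal Z$.

**Claim 2:** *If (i) and (ii) hold at step $i$, then any two members $L,L'$ of one of the cells in (ii) satisfy $\|\rho_L-\rho_{L'}\|^2\le6\delta_i/(c_1q_i)$.*

Their mean $\frac12(L+L')$ belongs to $\mathcal K_i$. By (i) and (9),

$$p+\delta_i\ge\mu\big(\tfrac12(L+L')\big)\ge p+\tfrac14c_1q_i\|\rho_L-\rho_{L'}\|^2-\tfrac12\delta_i .$$

Rearranging proves the claim.

**Claim 3:** *One can pass from step $i$ to step $i+1$ by adding at most $C\,\Pi_{i+1}\delta_{i+1}^{-(m-1)}$ cuts.*

We have $q_{i+1}/\delta_{i+1}\le4q_i/\delta_i$. By Claim 2 and Lemma 6, each cell in (ii) splits into at most $\exp(CN_{i+1})$ $\delta_{i+1}$-cells. This constant depends neither on $i$ nor on $C_2$. For $C_2$ large, $\mathcal A_i$ is therefore a union of at most $\Pi_{i+1}$ $\delta_{i+1}$-cells.

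In each new cell, consider the members with $\mu(L)>p+\delta_{i+1}$. By (9), all their means have measure at least $p+\delta_{i+1}/2$. Apply Lemma 7 to each of these subfamilies, and add all the resulting cuts to obtain $g_{i+1}$.

A body in $\mathcal K_{i+1}$ of measure greater than $p+\delta_{i+1}$ would belong to $\mathcal A_i$, hence to one of the subfamilies just excluded. This proves (i). Property (ii) follows from $\mathcal A_{i+1}\subseteq\mathcal A_i$.

To conclude, let $I$ be the least integer with $\delta_I\le\varepsilon$. Each slice of $g_I$ over $X$ is a null set or a member of $\mathcal K_I$, so its measure is at most $p+\varepsilon$. The model has at most $C\,\Pi_I2^{I(m-1)}$ cuts. Since every $N_i\ge1$,

$$\log\kappa_f(\varepsilon)\le C\sum_{i=0}^IN_i\le C\Lambda^{(m-1)/(1+s)}\sum_{i=0}^I2^{i\beta}.$$

Both bounds follow from $2^I<2/\varepsilon$, using $\beta\ge(1-s)/4$ when $s<1$. □

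**Remark 1.** The same bounds hold for models built only from subgradient linearizations. Apply Theorem 8 with $\varepsilon/2$. Let $g^*$ be the Fenchel conjugate of $g$, and let $\ell_0$ be a cut whose slope lies in the relative interior of $\operatorname{dom}g^*$. Replace each cut $\ell$ by $(1-t)\ell+t\ell_0$. The resulting probability function is upper semicontinuous in $(x,t)$, so it is at most $p+\varepsilon$ on $X$ for small $t>0$. The new slopes lie in the relative interior of $\operatorname{dom}g^*$. Each new cut is therefore dominated by a linearization of $g$ with the same slope [17, Theorems 23.4 and 23.5].

**Remark 2.** Bounded slices are not needed when the uncertainty is bounded. Suppose that $\mu$ is concentrated on a body $D\subseteq2\mathbb B$ and that (1) holds on $D$. Then Theorem 8 holds for all convex $g$ and compact convex $X$. In the proof, restrict $\mathcal L(z_0)$ and $\mathcal K_i$ to subsets of $D$, and start from any single cut.

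## 5 Implications for chance-constrained problems

### 5.1 On optimal values and functions known through oracles

The lower bounds of Theorem 3 were obtained as bounds on $\#V$. The next result transfers them to errors in the optimal value, and to methods that build no model at all.

**Corollary 9.** *Under the assumptions of Proposition 2, let $g$, $X$ and $V$ be as constructed there.*

*a) The problem*

$$\min\{x_0:\ x_0\in\mathbb R,\ x\in X,\ \mathbb P(g(x,\xi)\le x_0)\ge p+\varepsilon\}$$

*has optimal value at least $c\varepsilon$. If $g$ is replaced by any model with fewer than $\#V$ cuts, the optimal value is at most zero.*

*b) Consider a possibly randomized algorithm that knows $f$ and $X$ and makes at most $k$ calls to an oracle returning a value and a subgradient of the constraint function. Suppose that, for every such oracle, it distinguishes instances with $\max_X\varphi\le p$ from instances with $\max_X\varphi\ge p+2\varepsilon$ with success probability at least $2/3$. Then $k\ge\#V/3$.*

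*Proof.* For a), no $x_0\le0$ is feasible, since $\varphi\le p$. For $x_0>0$, convexity and $g(x,0)\le-c$ give

$$\{z: g(x,z)\le x_0\}\subseteq(1+x_0/c)K_x .$$

When $x_0\le c$, this set has measure at most $p+Cx_0$. Feasibility therefore forces $x_0\ge\min\{c,\varepsilon/C\}$. On the other hand, Proposition 2 b) and c) show that $x_0=0$ is feasible for every model with fewer than $\#V$ cuts.

For b), given $y\in V$, let $g^y$ be the supremum of the cuts of $g$ that are nonpositive on $\{y\}\times D_y$. These include all the functions $(x,z)\mapsto\langle v,z\rangle-R-a_x(v)$. Hence $(g^y,X)$ is an instance, and its probability function is at least $p+2\varepsilon$ at $y$.

Fix an oracle for $g$. If the linearization returned at a point is nonpositive on $\{y\}\times D_y$, it is also a linearization of $g^y$ at that point. Let the oracle for $g^y$ return it in this case. By Proposition 2 c), for a fixed random seed, the runs on $g$ and on $g^y$ coincide for all but at most $k$ elements $y\in V$. For some $y$, the probabilities of a given answer on $g$ and on $g^y$ thus differ by at most $k/\#V$. They must differ by at least $1/3$. □

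### 5.2 On globally solving the problems: convex pieces

Without generalized concavity, the feasible set of (P) need not be convex. For Lipschitz densities, however, it is a union of polynomially many convex sets up to an error $\varepsilon$ in the level, whatever the number of decision variables.

**Corollary 10.** *Let $f\in\mathcal F(1,\Lambda,b)$ and $\varepsilon\in(0,1)$. For every instance there are convex sets $M_1,\dots,M_J$, with $J\le(2/\varepsilon)^{C\Lambda^{(m-1)/2}}$, such that*

$$\{x\in X:\varphi(x)\ge p+\varepsilon\}\subseteq\bigcup_{j\le J}M_j\subseteq\{x\in X:\varphi(x)>p\}.$$

*For the densities of Theorem 3 b) and all sufficiently small $\varepsilon$, some instance requires $J\ge\varepsilon^{-c\Lambda^{(m-1)/2}}$.*

*Proof.* Apply Lemma 6, with $\delta=\varepsilon$ and $d=\infty$, for each centre in $\mathcal Z$. This splits the slices of measure at least $p+\varepsilon$ into the stated number of $\varepsilon$-cells. Let $M_j$ be the convex hull of the points $x\in X$ whose slice lies in the $j$-th cell. By joint convexity, the slice at any point of $M_j$ contains a mean of members of this cell. By (9), its measure is at least $p+\varepsilon/2$.

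For the lower bound, replace $\pi$ by zero in (4). By (3), the probability function becomes $p+\Phi-t_0$. It is at least $p+2\varepsilon$ on $V$ and at most $p$ at the midpoints of distinct points of $V$. Each $M_j$ can therefore contain at most one point of $V$, so $J\ge\#V$. □

Theorem 8 bounds the size of a best model and does not address the cost of finding one. Its constants depend on $m$. The exact polynomial degree for an individual smooth density is not determined here, and neither is the case of unbounded slices combined with unbounded support.
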